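# Near-Isometric Learning on LoRAs: GL-Invariant Features in Time Nearly Linear in the Layer Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that takes LoRA factors $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{m\times r}$ as input can preserve all distances between weight updates by forming $UV^\top$, at the price of $mn$ features. We study how much of this price can be avoided. We first prove a lower bound for features that are inner products of the rows output by a GL-equivariant map. If $r\ge2$ and the map is continuous on all inputs, then distortion $D$ requires at least $mn/D^2$ features. We then construct an equivariant non-linearity that escapes this bound, with discontinuities only at rank-deficient inputs. It yields $\tilde O((m+n)r)$ invariant features that preserve the Frobenius distance between every pair of updates of rank at most $r$ within a factor $1\pm\varepsilon$. They are computed in $\tilde O((m+n)r^3)$ operations in exact arithmetic, with small singular value decompositions charged their usual cubic cost. Here $\tilde O$ hides factors polynomial in $\log(m+n)$ and $1/\varepsilon$. Up to these factors, the number of features is optimal, and so is the running time at fixed rank.

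## 1 Introduction

Low-rank adaptation (Hu et al., 2022) stores the change to a pretrained weight matrix as a product $W=UV^\top$. Putterman et al. (2024) introduced Learning on LoRAs (LoL), in which a second network reads $U$ and $V$ and predicts properties of the finetuned model. Their MLP + Dense model is invariant and universal, but it forms all $mn$ entries of $W$. Their GL-net shrinks the factors with equivariant layers before multiplying them. It is also universal, but the proof takes these layers to be the identity, which gives back the dense model.

We ask whether efficient features can preserve the geometry that the dense model sees. Separating orbits is not enough for this. If two very different updates have nearly equal features, a predictor needs a large Lipschitz constant to tell them apart. We want a guarantee for all updates at once, since in a task such as screening for harmful finetunes, the input may be chosen by someone who knows the features.

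In this work, we give a lower bound and a construction. For $r\ge 2$, we show that every continuous GL-equivariant map acts linearly on small updates, to first order. Bounded distortion then needs $\Omega(mn)$ inner products in the invariant head, whatever the depth and width. A similar bound holds for the total size of a GL-net, even with discontinuous activations.

Our main result is that a different equivariant non-linearity, built from polar decompositions, removes the quadratic cost. We split an update into many small sketches. On most of them the non-linearity does almost nothing. On the few that are strongly aligned with the update, it replaces the product of the left and right amplifications by a multiple of their sum. The resulting features have distortion $1+\varepsilon$ on all updates of rank at most $r$, with no assumption on conditioning or incoherence, and take $\tilde O((m+n)r^3)$ exact operations.

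## 2 Background and Related Work

**LoRA symmetries and invariant features.** The pairs $(U,V)$ and $(UR,VR^{-\top})$ define the same update for each $R\in\mathrm{GL}(r)$. Putterman et al. (2024) classify the linear equivariant maps and derive universality from orbit separation, following Dym and Gortler (2024). Han et al. (2026) represent updates by their singular vectors and values, but singular vectors are unstable near repeated singular values. Forbes and Shpilka (2012) and Derksen (2024) give explicit injective linear maps on low-rank matrices with $O((m+n)r)$ outputs, without explicit distortion bounds. Cahill, Iverson and Mixon (2024) show that differentiability can obstruct bi-Lipschitz invariants. Our lower bound is in that spirit, but assumes only continuity.

**Sketches of low-rank matrices.** Linear near-isometries on all rank-$r$ matrices come from Gaussian measurements (Recht et al., 2010; Candès and Plan, 2011), Pauli measurements (Liu, 2011), and fast Johnson–Lindenstrauss transforms (Krahmer and Ward, 2011). The standard ways of applying them cost at least order $mn$, even on factored inputs. TensorSketch and Khatri–Rao sketches exploit the factors, but their guarantees concern a fixed input or subspace (Pagh, 2013; Ahle et al., 2020; Beretta and Musco, 2026). Rank-one measurements are known to fail the usual restricted isometry property (Cai and Zhang, 2015), and Lemma 1 is a version of that observation. We know of no earlier $(1+\varepsilon)$-embedding of all matrices of a fixed rank that runs in time nearly linear in $m+n$.

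**Techniques.** Damping heavy-tailed measurements is familiar from phase retrieval (Chen and Candès, 2015), and Delogne and Jacques (2026) use bounded rank-one projections to approximate Grassmannian kernels. Indyk (2007) splits vectors recursively into blocks, and Cherapanamjeri and Nelson (2022) prove uniform additive guarantees for nonlinear Hadamard features. Our analysis of polar factors uses the Sylvester-equation method of Li (1995) and a logarithmic Schur multiplier bound known from Davies (1988) and Mathias (1993).

## 3 Near-Isometric LoL Architectures

**Table 1:** Features for one LoRA layer. The first four models are from Putterman et al. (2024). For GL-net, $g$ is the total number of rows passed through non-linearities.

| Model | Features | Time to compute features | Distortion |
|---|---|---|---|
| MLP + O-Align | $(m+n)r$ | $O((m+n)r^2)$ | $\infty$ |
| MLP + SVD | $r$ | $O((m+n)r^2)$ | $\infty$ |
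| MLP + Dense | $mn$ | $O(mnr)$ | $1$ |
| GL-net | $s$ | $\Omega(s+g)$ | $\ge\sqrt{mn/(s+g)}$ |
| Polar encoder | $\tilde O((m+n)r)$ | $\tilde O((m+n)r^3)$ | $\le 1+\varepsilon$ |

We consider one layer, with $1\le r\le\min(m,n)$. The construction extends to several layers by concatenation. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Logarithms are base two, and $C,c>0$ denote absolute constants.

Running times count exact real operations, including square roots. An SVD of a $q\times q$ matrix is charged $O(q^3)$, the convention behind the costs of O-Align and SVD in Table 1.

### 3.1 Encoders and Distortion

An *encoder* is a map $E:\mathbb R^{n\times r}\times\mathbb R^{m\times r}\to\mathbb R^s$. It has *distortion at most $D$* if there is $\alpha>0$ such that, for all inputs,
$$\alpha\|UV^\top-U'V'^\top\|\le\|E(U,V)-E(U',V')\|\le D\alpha\|UV^\top-U'V'^\top\|.$$
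Such an encoder is a function of $W=UV^\top$, so it is GL-invariant. By McShane's extension theorem, every real $1$-Lipschitz function of $W$ can be written as $\phi\circ E$ with $\operatorname{Lip}(\phi)\operatorname{Lip}(E)\le D$. Bounded distortion is thus a quantitative form of universality.

### 3.2 Inner-Product Encoders

A *backbone* is a map $(U,V)\mapsto(\tilde U,\tilde V)\in\mathbb R^{n'\times r}\times\mathbb R^{m'\times r}$ that sends $(UR,VR^{-\top})$ to $(\tilde UR,\tilde VR^{-\top})$ for every $R\in \mathrm{GL}(r)$. An *inner-product encoder* applies a backbone and outputs $s$ fixed entries of $\tilde U\tilde V^\top$.

The features that GL-net passes to its MLP have this form. Its backbone alternates linear layers $(\Phi U,\Psi V)$ with non-linearities. A non-linearity multiplies row $i$ of $U$ by $\sigma((UV^\top\mathbf 1)_i)$ and row $j$ of $V$ by $\sigma((VU^\top\mathbf 1)_j)$, for some $\sigma:\mathbb R\to\mathbb R$.

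Putterman et al. show that every linear backbone has the form $(\Phi U,\Psi V)$. On small updates, continuity alone forces the same behavior.

**Proposition 1.** *Let $r\ge2$. For each backbone that is continuous on all inputs, there are matrices $\Phi,\Psi$ such that, for all $U,V$,*
$$\lim_{t\downarrow0}\ t^{-1}\,\tilde U(U,tV)\,\tilde V(U,tV)^\top=\Phi UV^\top\Psi^\top .$$

### 3.3 The Polar Encoder

Pad both factors with zero rows to height $d$, the least power of two with $d\ge\max(m,n,2)$.

**Equivariant linear layer.** We use matrices $G_1,\dots,G_M\in\mathbb R^{k\times d}$, with $k=\tilde O(r)$ and $M=\tilde O(d)$. They come from trees of randomized Hadamard transforms (Appendix C). On every subspace of dimension at most $2r$, most of the $G_i$ are nearly isometric.

**Equivariant non-linearity.** If $Y=X\Sigma Z^\top$ is a compact SVD, let $\operatorname{pol}(Y)=XZ^\top$, with $\operatorname{pol}(0)=0$. Fix $0<\eta\le1/2$. For each block $G=G_i$, put
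$$A=(I+\eta^2G^\top G)^{1/2},\qquad S_G(W)=GA^{-1}\operatorname{pol}(AW)\operatorname{pol}(W)^\top .$$
We replace the linear block $(GU,GV)$ by
$$(U,V)\mapsto\big(S_G(W)\,U,\ S_G(W^\top)\,V\big),\qquad W=UV^\top. \tag{1}$$
This map is equivariant because $W$ is invariant. It is continuous on full-rank pairs, since $\operatorname{pol}$ is continuous on matrices of constant rank.

For $r=1$ and $uv^\top\neq0$, the map (1) sends $u$ to
$$Gu\cdot\frac{\|u\|}{\sqrt{\|u\|^2+\eta^2\|Gu\|^2}},$$
and acts on $v$ in the same way. This formula, with $0\mapsto 0$, defines an everywhere continuous backbone with the same output product as (1).

**Invariant head.** Since $\operatorname{pol}(W)^\top W\operatorname{pol}(W)^\top=W^\top$, the product of the two outputs in (1) is
$$f_G(W)=GA^{-1}\operatorname{pol}(AW)\,W^\top\operatorname{pol}(WA)\,A^{-1}G^\top. \tag{2}$$
Let $F(W)=M^{-1/2}(f_{G_i}(W))_{i\le M}$. This is an inner-product encoder: stack the outputs (1), scale them by $M^{-1/4}$, and keep the diagonal blocks of the product. The *polar encoder* is $E=\Pi F$, where $\Pi$ is a fast linear map chosen in Appendix D. No $d\times d$ matrix is formed in evaluating it.

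## 4 Theory

We now state the guarantees behind Table 1. Proposition 1 and Theorem 1 are proved in Appendix A, and Theorem 2 in Appendices B–D.

**Theorem 1 (Lower bound).** *Suppose an inner-product encoder has $s$ features and distortion at most $D$.*

*(a) If $r\ge2$ and the backbone is continuous on all inputs, then $s\ge mn/D^2$.*

*(b) If $r\ge1$ and the backbone is a GL-net, with any depth and any activations, then $s+g\ge mn/D^2$. Here $g$ is the total number of rows passed through its non-linearities.*

The dense model attains equality at $D=1$, and Remark 1 addresses larger $D$. The theorem concerns the inner products themselves, before any readout is applied. Part (a) uses updates arbitrarily close to zero.

**Theorem 2 (Near-isometry).** *For every $0<\varepsilon<1/2$, the weights of the polar encoder can be chosen so that, for all $n\times m$ matrices $W,W'$ of rank at most $r$,*
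$$(1-\varepsilon)\|W-W'\|\le\|E(W)-E(W')\|\le(1+\varepsilon)\|W-W'\|.$$
*The encoder has $\tilde O((m+n)r)$ features and is computed from $(U,V)$ in $\tilde O((m+n)r^3)$ operations, in the model of Section 3. The inner-product encoder $F$ satisfies the same inequalities with $\tilde O((m+n)r^2)$ features.*

Rank-$r$ matrices form a manifold of dimension $r(m+n-r)\ge r(m+n)/2$, so every encoder of finite distortion needs at least that many features. The encoder $F$ also shows that both hypotheses of Theorem 1(a) are needed. The bound fails for $r=1$, and it fails if continuity is required only on full-rank pairs.

Theorem 2 also gives fast stable features for the orthogonal symmetry used by O-Align. Let $\rho(X,X')=\min_{Q\in \mathrm O(r)}\|X-X'Q\|$.

**Corollary 1.** *For $r\le n$ and $0<\varepsilon<1/2$, there is a map $E_{\rm O}$ on $\mathbb R^{n\times r}$ with $\tilde O(nr)$ features, computed in $\tilde O(nr^3)$ operations, such that for all $X,X'$,*
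$$(1-\varepsilon)\rho(X,X')\le\|E_{\rm O}(X)-E_{\rm O}(X')\|\le\sqrt2(1+\varepsilon)\rho(X,X').$$

*Proof.* Derksen (2024, Theorem 3) proves these inequalities, with $\varepsilon=0$, for the map $X\mapsto(XX^\top)^{1/2}=X\operatorname{pol}(X)^\top$. Apply Theorem 2 to the factors $(X,\operatorname{pol}(X))$. ∎

## 5 Conclusion

At fixed rank, the geometry of dense LoRA updates can be preserved almost exactly in nearly linear time. For $r\ge2$, inner-product encoders with everywhere continuous backbones cannot do this. Our construction is asymptotic: the hidden powers of $\log(m+n)$ and $1/\varepsilon$ are large, and we have not studied rounding errors or practical performance. We leave open whether $r^3$ can be lowered to the $r^2$ of the SVD and O-Align featurizations.

## References

- T. Ahle et al. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
- H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Commun. Math. Phys., 1981.
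- L. Beretta, C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
- J. Cahill, J. Iverson, D. Mixon. Towards a bilipschitz invariant theory. Appl. Comput. Harmon. Anal., 2024.
- T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. Ann. Statist., 2015.
- E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.
- Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. NeurIPS, 2015.
- Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. STOC, 2022.
- E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. J. London Math. Soc., 1988.
- R. Delogne, L. Jacques. Random features for Grassmannian kernel approximation with bounded rank-one projections. arXiv:2608.04227, 2026.
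- H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. arXiv:2409.06829, 2024.
- N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math., 2024.
- M. Forbes, A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. STOC, 2012.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- P. Fuchs, C. Maxson, G. Pilz. On rings for which homogeneous maps are linear. Proc. AMS, 1991.
- D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- X. Han et al. W2T: LoRA weights already know what they can do. arXiv:2603.15990, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. STOC, 2007.
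- F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. SIAM J. Math. Anal., 2011.
- R.-C. Li. New perturbation bounds for the unitary polar factor. SIAM J. Matrix Anal. Appl., 1995.
- Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. NeurIPS, 2011.
- R. Mathias. The Hadamard operator norm of a circulant and applications. SIAM J. Matrix Anal. Appl., 1993.
- R. Pagh. Compressed matrix multiplication. ACM Trans. Comput. Theory, 2013.
- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
- T. Putterman, D. Lim, Y. Gelberg, S. Jegelka, H. Maron. Learning on LoRAs: GL-equivariant processing of low-rank weight spaces for large finetuned models. arXiv:2410.04207, 2024.
- B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Rev., 2010.
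- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

## A Proof of the Lower Bound: Theorem 1

### A.1 Proof of Proposition 1

Let $b(U)=\tilde U(U,0)$. Then $b(UR)=b(U)R$ for invertible $R$, and by continuity for every $R\in\mathbb R^{r\times r}$. Such maps are linear (compare Fuchs et al., 1991), as we now check.

Put $\varphi(u)=b(ue_1^\top)e_1$. Taking $R=ze_1^\top$ gives $\varphi(Uz)=b(U)z$. Since $r\ge2$, any two vectors are columns of a single $U$, so $\varphi$ is linear. Hence $\tilde U(U,0)=\Phi U$ for some $\Phi$. In the same way, $\tilde V(0,V)=\Psi V$ for some $\Psi$.

Equivariance under $R=tI$ gives $\tilde V(U,tV)=t\,\tilde V(tU,V)$. By continuity,
$$t^{-1}\tilde U(U,tV)\tilde V(U,tV)^\top=\tilde U(U,tV)\tilde V(tU,V)^\top\longrightarrow\Phi U(\Psi V)^\top.\qquad∎$$

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $\alpha>0$ and $L(W)=(a_j^\top Wb_j)_{j\le s}$. If $\alpha\|W\|\le\|L(W)\|\le D\alpha\|W\|$ for all rank-one $W\in\mathbb R^{n\times m}$, then $s\ge mn/D^2$.*

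*Proof.* Taking $W=a_jb_j^\top$ gives $\|a_j\|\|b_j\|\le D\alpha$. Summing the squared lower bound over the $mn$ matrix units gives $mn\alpha^2\le\sum_j\|a_j\|^2\|b_j\|^2\le sD^2\alpha^2$. ∎

**Part (a).** Equivariance forces $E(0,0)=0$. Apply the distortion inequalities to $(U,tV)$ and $(0,0)$, divide by $t$, and let $t\downarrow0$. By Proposition 1, the limit satisfies the hypotheses of Lemma 1.

**Part (b).** Suppose there are $\ell$ non-linearities. If each activation is frozen at its value at zero, the input to the $t$-th non-linearity is $(\Phi_tU,\Psi_tV)$ for fixed matrices $\Phi_t,\Psi_t$. Define
$$\mathcal X_t=\{u:\mathbf 1^\top\Phi_ju=0\text{ for }j\le t\},\qquad \mathcal Y_t=\{v:\mathbf 1^\top\Psi_jv=0\text{ for }j\le t\}.$$
Their dimensions are at least $n-t$ and $m-t$. On an input $(ue_1^\top,ve_1^\top)$ with $u\in\mathcal X_t$ and $v\in\mathcal Y_t$, every activation in the first $t$ non-linearities has argument zero, by induction. The true and frozen networks therefore agree through these layers.

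Let $\ell'=\min(\ell,m,n)$ and $1\le t\le\ell'$. Suppose $\Phi_tu=0$ for a nonzero $u\in\mathcal X_{t-1}$, and pick a nonzero $v\in\mathcal Y_{t-1}$. The inputs $(ue_1^\top,ve_1^\top)$ and $(0,ve_1^\top)$ reach the $t$-th non-linearity with equal values, although their products differ. This contradicts finite distortion. So $\Phi_t$ has at least $n-t+1$ rows, and likewise $\Psi_t$ has at least $m-t+1$. Summing over $t$ gives
$$g\ge mn-(n-\ell')(m-\ell').$$
If $\ell'=\min(m,n)$, we are done. Otherwise $\ell'=\ell$, and Lemma 1 applied on $\mathcal X_\ell\otimes\mathcal Y_\ell$ gives $s\ge(n-\ell)(m-\ell)/D^2$. Adding the two bounds and using $D\ge1$ proves the claim. ∎

## B Properties of the Polar Non-linearity

For symmetric $q\times q$ matrices $A,B\succeq I$, define
$$N_{A,B}(W)=\operatorname{pol}(AW)\,W^\top\operatorname{pol}(WB).$$
Note that $N_{I,I}$ is the identity. Given $W,W'\in\mathbb R^{q\times q}$, write $\Delta=W-W'$, $Y=AW$, $Q=\operatorname{pol}(Y)$ and $R=\operatorname{pol}(WB)$. Primes denote the same objects for $W'$. Then
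$$N_{A,B}(W)-N_{A,B}(W')=(Q-Q')W'^\top R'+Q\Delta^\top R'+QW^\top(R-R'). \tag{3}$$
Up to sign and transposition, $W^\top(R-R')$ is the expression $(Q-Q')W'^\top$ with $(A,W,W')$ replaced by $(B,W'^\top,W^\top)$. Estimates for the first term therefore also apply to the third.

### B.1 A Bound for Every Block

The next bound has no term involving both $A$ and $B$. This is the property that the linear sketch $AWB$ lacks.

**Lemma 2.** $\|N_{A,B}(W)-N_{A,B}(W')\|\le3\|A\Delta\|+\|\Delta\|+3\|\Delta B\|$.

*Proof.* Write $|Y|=(Y^\top Y)^{1/2}$. We use the inequality $\big\||Y|-|Y'|\big\|\le\sqrt2\|Y-Y'\|$ of Araki and Yamagami (1981). Since $W'^\top W'\preceq Y'^\top Y'$,
$$\|(Q-Q')W'^\top\|\le\big\|(Q-Q')|Y'|\big\|=\big\|Q(|Y'|-|Y|)+Y-Y'\big\|\le3\|A\Delta\|.$$
Polar factors have operator norm at most one, so (3) gives the result. ∎

In (2) we have $\|GA^{-1}\|_{\rm op}\le1/\eta$ and $\|A\Delta\|\le\|\Delta\|+\eta\|G\Delta\|$, and similarly on the right. Hence, for every $G$,
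$$\|f_G(W)-f_G(W')\|\le7\eta^{-2}\big(\|\Delta\|+\|G\Delta\|+\|\Delta G^\top\|\big). \tag{4}$$

### B.2 A Bound for Typical Blocks

We next show that $N_{A,B}$ barely changes differences when $A$ and $B$ are close to $I$. The estimate must not depend on the singular values of $W$ and $W'$.

**Lemma 3.** *If $W$ is invertible and $I\preceq A\preceq(1+\theta)I$, then $\|\operatorname{pol}(AW)-\operatorname{pol}(W)\|_{\rm op}\le\theta\lceil\log q\rceil$.*

*Proof.* For $t\in[0,1]$, put $A_t=I+t(A-I)$ and write $A_tW=P_tO_t$, with $P_t$ positive definite and $O_t$ orthogonal. Both depend smoothly on $t$. The matrix $K=(A-I)A_t^{-1}$ is symmetric with $\|K\|_{\rm op}\le\theta$, and $\Omega=\dot O_tO_t^\top$ is skew-symmetric. Differentiating $P_t=A_tWO_t^\top$ gives $\dot P_t=KP_t-P_t\Omega$. As $\dot P_t$ is symmetric,
$$P_t\Omega+\Omega P_t=KP_t-P_tK.$$
In an orthonormal eigenbasis of $P_t$, with eigenvalues $\lambda_i$, this reads
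$$\Omega_{ij}=\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j}K_{ij}=\mathbb E\big[\operatorname{sign}(\xi_i-\xi_j)\big]K_{ij},$$
where the $\xi_i$ are independent exponential variables with rates $\lambda_i$.

For fixed distinct $\xi_i$, sort the indices by $\xi_i$ and split them into two halves. The two off-diagonal blocks of $(\operatorname{sign}(\xi_i-\xi_j)K_{ij})$ together have operator norm at most $\theta$. The two diagonal blocks have the same form as the whole matrix. By induction, its norm is at most $\theta\lceil\log q\rceil$. Averaging over $\xi$ bounds $\|\dot O_t\|_{\rm op}$, and integrating over $t$ finishes the proof. ∎

**Lemma 4.** *If $I\preceq A,B\preceq(1+\theta)I$ with $\theta\le1$, then for all $W,W'\in\mathbb R^{q\times q}$,*
$$\|N_{A,B}(W)-N_{A,B}(W')-\Delta\|\le C\theta\log(2q)\,\|\Delta\|.$$

*Proof.* By Lemma 2 the map $N_{A,B}$ is continuous, so we may assume that $W$ and $W'$ are invertible. Put $\tau=\theta\log(2q)$, $Q_0=\operatorname{pol}(W)$ and $Q_0'=\operatorname{pol}(W')$. Consider the linear map
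$$\mathcal L(\Gamma)=Q_0W^\top\Gamma+\Gamma W'^\top Q_0'.$$
The matrices $Q_0W^\top$ and $W'^\top Q_0'$ are positive definite, so the two summands have a nonnegative inner product. Thus, for every $\Gamma$,
$$\|W^\top\Gamma\|^2+\|\Gamma W'^\top\|^2\le\|\mathcal L(\Gamma)\|^2. \tag{5}$$

Since $QY^\top Q=Y$ and $Q'Y'^\top Q'=Y'$,
$$QY^\top(Q-Q')+(Q-Q')Y'^\top Q'=A\Delta-Q\Delta^\top AQ'. \tag{6}$$
Inequality (5), with $Y,Y'$ in place of $W,W'$, shows that $Y^\top(Q-Q')$ and $(Q-Q')Y'^\top$ have norm at most $4\|\Delta\|$. Now set $\Gamma=A(Q-Q')$. Then $\|W^\top\Gamma\|\le4\|\Delta\|$ and $\|\Gamma W'^\top\|\le8\|\Delta\|$, and (6) becomes
$$Q\,(W^\top\Gamma)+A^{-1}(\Gamma W'^\top)AQ'=A\Delta-Q\Delta^\top AQ'.$$
Keep $\Gamma$ fixed, and replace the displayed factors $Q,Q',A^{\pm1}$ by $Q_0,Q_0',I$. By Lemma 3, each side changes by at most $C\tau\|\Delta\|$. The left side becomes $\mathcal L(\Gamma)$. By (6) with $A=I$, the right side becomes $\mathcal L(Q_0-Q_0')$. Applying (5) to the difference gives
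$$\|(\Gamma-(Q_0-Q_0'))W'^\top\|\le C\tau\|\Delta\|.$$

Also, $(Q-Q')W'^\top=A^{-1}\Gamma W'^\top$ has norm at most $8\|\Delta\|$ and lies within $8\theta\|\Delta\|$ of $\Gamma W'^\top$. It therefore lies within $C\tau\|\Delta\|$ of $(Q_0-Q_0')W'^\top$. The corresponding statement holds for $W^\top(R-R')$. Applying Lemma 3 to the remaining factors $Q$ and $R'^\top$, we find that each term of (3) is within $C\tau\|\Delta\|$ of its value at $A=B=I$. Those values sum to $\Delta$. ∎

### B.3 Reduction to Small Matrices

Suppose $W=XW_0Z^\top$, where $X,Z\in\mathbb R^{d\times q}$ have orthonormal columns. With $A$ as in (2), put
$$A_X=(I+\eta^2X^\top G^\top GX)^{1/2},$$
and define $A_Z$ in the same way. The matrix $AXA_X^{-1}$ has orthonormal columns, and $AW=(AXA_X^{-1})(A_XW_0)Z^\top$. Hence $A^{-1}\operatorname{pol}(AW)=XA_X^{-1}\operatorname{pol}(A_XW_0)Z^\top$. Treating the right side likewise gives
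$$f_G(W)=GXA_X^{-1}\;N_{A_X,A_Z}(W_0)\;(GZA_Z^{-1})^\top. \tag{7}$$
For a compact SVD $W=X\Sigma Z^\top$, put $K_X=\Sigma A_X^2\Sigma$ and $K_Z=\Sigma A_Z^2\Sigma$. Then (7) becomes
$$f_G(W)=(GX)\,\Sigma K_X^{-1/2}\,\Sigma\,K_Z^{-1/2}\Sigma\,(GZ)^\top. \tag{8}$$

## C Construction of the Linear Layer

Let $H$ be the orthogonal Walsh–Hadamard matrix of order $\ell$, a power of two with $\ell\ge2$. Let $\Xi$ be a diagonal matrix of independent uniform signs. We use the following known result.

**Fact 1 (fast Johnson–Lindenstrauss transform).** *There is an absolute constant $C_0$ with the following property. If $0<\gamma<1$, $t\ge1$, and $p$ is an integer with $C_0\gamma^{-2}t\log^4\ell\le p\le\ell$, then there is a set $J$ of $p$ coordinates such that, for every $x$,*
$$\Pr\Big[\big|\tfrac{\ell}{p}\|(H\Xi x)_J\|^2-\|x\|^2\big|>\gamma\|x\|^2\Big]\le e^{-t}.$$

We recall why the coordinates can be taken distinct. By Krahmer and Ward (2011, Theorem 3.1), it suffices that the selected rows, rescaled, have restricted isometry constant at most $\gamma/4$ at order $\kappa=\lceil40(t+\ln4)\rceil$. For $p$ independent uniform rows, this constant is at most $\gamma/8$ with probability at least $1-\ell^{-\ln^3\ell}$ (Foucart and Rauhut, 2013, Theorem 12.31). It never exceeds $\kappa$, so its mean is at most $\gamma/4$ when $C_0$ is large. It is a convex function of the sum of the rows' outer products. By Hoeffding's comparison argument, sampling without replacement does not increase its mean (Gross and Nesme, 2010).

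**Lemma 5.** *Let $d=2^h\ge2$, $1\le q\le d$ and $0<\delta<1/10$. There are a power of two $k_0=O(q\delta^{-3}h^7)$ and an integer $T=O(k_0\log(d/\delta))$ with the following property. For each power of two $k$ with $\min(k_0,d)\le k\le d$, there are $M\le Td/k$ matrices $G_i\in\mathbb R^{k\times d}$ such that:*

1. *$M^{-1}\sum_iG_i^\top G_i=I$ and $\|G_i\|_{\rm op}\le\sqrt{d/k}$.*
2. *For every $q$-dimensional subspace, all but at most $\delta M$ indices $i$ satisfy $\big|\|G_ix\|-\|x\|\big|\le\delta\|x\|$ throughout the subspace.*
3. *Given $x$, all the vectors $G_ix$ can be computed in $O(Tdh^2)$ operations in total.*

*Proof.* Put $\gamma=\delta/(8h)$, $\beta=\delta/h$ and $\Lambda=C_0\gamma^{-2}h^4$. Let $k_0$ be the least power of two that is at least $6q\Lambda/\beta$. If $k=d$, take $M=1$ and $G_1=I$. Assume now that $k_0\le k<d$.

*Construction.* Build $T$ binary trees, each holding the input at its root. A node holding a vector $y$ of length $2p>k$ draws fresh signs $\Xi$ and passes
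$$\sqrt2\,(H\Xi y)_J\qquad\text{and}\qquad\sqrt2\,(H\Xi y)_{J^c}$$
to its children. Here $J$ comes from Fact 1 with $\ell=2p$ and $t=p/\Lambda$. The $M=Td/k$ leaves define the $G_i$. The squared norms of two children average to that of their parent, which gives property 1. The fast Hadamard transform gives property 3.

*One subspace.* Fix a $q$-dimensional subspace, and consider its image at a node. Say that the node *fails* if either child multiplies the squared norm of some vector in this image by a factor outside $[1-2\gamma,1+2\gamma]$. The errors of the two children are opposite, so it suffices to examine one.

The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net of the unit sphere, and there is such a net with at most $9^q$ points. Conditional on the earlier levels, the nodes of length $2p$ therefore fail independently, each with probability at most $9^qe^{-p/\Lambda}\le e^{-p/(2\Lambda)}$. There are $\nu=Td/(2p)$ such nodes. Since $\beta p/\Lambda\ge6$, the probability that at least $\beta\nu$ of them fail is at most
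$$2^\nu e^{-\beta\nu p/(2\Lambda)}\le e^{-\beta\nu p/(4\Lambda)}=e^{-\beta Td/(8\Lambda)}.$$
This bound is the same at every level. Outside an event of probability at most $he^{-\beta Td/(8\Lambda)}$, at most a fraction $h\beta=\delta$ of the leaves have a failed ancestor. Each other leaf multiplies squared norms on the subspace by a factor between $(1-2\gamma)^h$ and $(1+2\gamma)^h$, so it preserves norms within $1\pm\delta/2$.

*All subspaces.* The $d\times q$ matrices with orthonormal columns have a $\delta/(2\sqrt d)$-net in operator norm of size at most $(6\sqrt d/\delta)^{dq}$. For $T=\lceil Cq\Lambda\beta^{-1}\log(d/\delta)\rceil$, a union bound gives a choice of signs that works for the column space of every net point. Since $\|G_i\|_{\rm op}\le\sqrt d$, passing to a nearest net point adds at most $\delta/2$ to the error. This proves property 2. ∎

**Remark 1.** Let $m=n=d$, $q=\min(2r,d)$ and $\delta=1/20$. The linear features $M^{-1/2}(G_iWG_i^\top)_i$ have lower Lipschitz constant at least $c$, by property 2 applied to column and row spaces. Their upper constant is at most $\sqrt{d/k}$, by property 1. There are at most $Tdk$ of them. For fixed $r$, Theorem 1 is therefore sharp up to logarithmic factors throughout $1\le D\le\sqrt{d/k_0}$.

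## D Proof of Near-Isometry: Theorem 2

Put $q=\min(2r,d)$, $\eta^2=c\varepsilon/\log(2q)$ and $\delta=c\varepsilon\eta^4$, for a sufficiently small $c$. Apply Lemma 5 with $k=\min(k_0,d)$. Then $k,T=\tilde O(r)$ and $M=\tilde O(d)$.

### D.1 Distortion of $F$

Fix $W,W'$ of rank at most $r$, and let $\Delta=W-W'$. Choose $q$-dimensional subspaces $\mathcal X$ and $\mathcal Z$ containing both column spaces and both row spaces, respectively. Call $i$ *good* if $G_i$ satisfies property 2 on both subspaces, and *bad* otherwise. At most $2\delta M$ indices are bad.

Let $i$ be good, and apply (7) to $W$ and $W'$ with the same orthonormal bases $X,Z$ of $\mathcal X,\mathcal Z$. We have $I\preceq A_X,A_Z\preceq(1+2\eta^2)I$. The singular values of $G_iXA_X^{-1}$ and $G_iZA_Z^{-1}$ lie in $[(1-\delta)/(1+2\eta^2),\,1+\delta]$. Lemma 4 gives
$$\Big|\|f_{G_i}(W)-f_{G_i}(W')\|-\|\Delta\|\Big|\le C\big(\delta+\eta^2\log(2q)\big)\|\Delta\|.$$

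For the bad indices, property 1 and the lower bound on the good indices give
$$\frac1M\sum_{i\text{ bad}}\|G_i\Delta\|^2\le\big(1-(1-2\delta)(1-\delta)^2\big)\|\Delta\|^2\le4\delta\|\Delta\|^2.$$
The same bound holds for $\Delta G_i^\top$. By (4),
$$\frac1M\sum_{i\text{ bad}}\|f_{G_i}(W)-f_{G_i}(W')\|^2\le C\eta^{-4}\delta\|\Delta\|^2.$$
Summing over all indices, $\|F(W)-F(W')\|^2$ differs from $\|\Delta\|^2$ by at most $Cc\varepsilon\|\Delta\|^2$. For small $c$, the map $F$ therefore preserves all distances within $1\pm\varepsilon/4$. It has $Mk^2=\tilde O(dr^2)$ features.

### D.2 Reducing the Number of Features

Pad $F$ with zeros so that its length $s$ is a power of two. Let $\mathcal S\subset\mathbb R^s$ be the set of unit vectors
$$\frac{F(W)-F(W')}{\|F(W)-F(W')\|},\qquad W\ne W'\text{ of rank at most }r.$$
We show that $\mathcal S$ has a small net.

By interpolation at the eigenvalues, each matrix $K^{-1/2}$ in (8) equals $\pi(K)$ for a polynomial $\pi$ of degree less than $r$. If $W$ has rank below $r$, pad $X,Z,\Sigma$ with zeros. Formula (8), with $\pi(K)$ in place of $K^{-1/2}$, remains valid.

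Now treat as free variables the entries of $X,Z,\Sigma$ for both updates, the coefficients of all $4M$ interpolating polynomials, and the reciprocal of the normalizing norm. This places $\mathcal S$ in the image of a polynomial map $z:\mathbb R^v\to\mathbb R^s$ of degree at most $8r$, where
$$v=O((d+M)r)=\tilde O(dr).$$

Any $u\ge1$ real polynomials of degree at most $b\ge1$ in $v$ variables realize at most $(Cub)^v$ sign vectors in $\{-,0,+\}^u$ (Warren, 1968; Pollack and Roy, 1993). Put $a=\lceil4s/\varepsilon\rceil$, and apply this bound to the polynomials $z_j-i/a$, for $j\le s$ and integers $|i|\le a$. Two points of $\mathcal S$ with the same sign vector are within distance $\sqrt s/a$. Choosing one point for each sign vector gives a $(\sqrt s/a)$-net $\mathcal N\subset\mathcal S$ with $\ln|\mathcal N|=\tilde O(dr)$.

Apply Fact 1 with $\ell=s$, $\gamma=\varepsilon/4$ and $t=1+\ln|\mathcal N|$. It requires $p=\tilde O(dr)$ coordinates. If this exceeds $s$, take $\Pi=I$. Otherwise, a union bound gives a map $\Pi x=\sqrt{s/p}\,(H\Xi x)_J$ that preserves norms on $\mathcal N$ within $1\pm\varepsilon/4$. Since $\|\Pi\|_{\rm op}\le\sqrt s$, it preserves norms on $\mathcal S$ within $1\pm\varepsilon/2$. Hence $E=\Pi F$ has $\tilde O(dr)$ features and preserves all distances within $1\pm\varepsilon$.

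### D.3 Running Time

QR decompositions of $U$ and $V$, followed by one $r\times r$ SVD, give a compact SVD $W=X\Sigma Z^\top$ in $O(dr^2)$ operations. By Lemma 5, all the matrices $G_iX$ and $G_iZ$ take $\tilde O(dr^2)$ operations. Formula (8) costs $O(k^2r+kr^2+r^3)$ for each block, and so $\tilde O(dr^3)$ in total. Applying $\Pi$ costs $O(s\log s)=\tilde O(dr^2)$. Since $d=O(m+n)$, this completes the proof. ∎
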